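# MMD Based Regularization for Optimal Transport: Which Kernels Give a Metric?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Transport (OT) with a 1-Wasserstein cost and Maximum Mean Discrepancy (MMD) penalties on the marginals has been claimed to induce a metric for every continuous universal kernel. We show that this claim is false and that, in dimension two or more, no choice of kernel restores it. When the cost and the penalties are raised to a power $q>1$, we classify the compact geodesic spaces and kernels that give a metric over probability measures: the space is a segment or a circle, and the kernel is of Brownian type. When $q=1$ and the domain is a compact Euclidean set containing a disc, every such kernel violates the triangle inequality for all large regularization weights. For translation-invariant kernels on symmetric convex domains of dimension at least two, we find the exact threshold: the formulation is a metric only while it equals a multiple of the MMD. Finally, on a segment and with normalized plans, the Brownian kernel gives a metric for every Wasserstein order $p\ge1$, every $q\ge1$ and every weight.

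## 1 Introduction

Penalizing the marginals of a transport plan is a standard way of handling noisy or un-normalized measures. With total variation penalties (Piccoli & Rossi, 2014) and with KL penalties (Liero et al., 2018), the result is again a metric. Manupriya et al. (2022) proposed using Integral Probability Metrics (IPMs) as penalties, with the sample-efficient MMD as the main example. Their formulation has a Wasserstein order $p$, an exponent $q$ and a weight $\lambda$. For $p=1$, their Theorem 3.1 states that it is always a metric, and their Theorem 3.2 identifies it with an IPM when $q=1$. The case $p=q=1$ is a central result of the journal version (Manupriya et al., 2024, Corollary 4.2).

The arguments for these statements have a gap. The first translates the marginals of the plan, which need not preserve non-negativity. The second replaces a dual potential by its $c$-transform, which need not stay in the generating set of the IPM. One might hope that a well-chosen kernel avoids the difficulty. We study this question over all continuous universal kernels.

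We start with a criterion for the triangle inequality when $p=1$. For $q>1$, it forces kernel interpolation to preserve Lipschitz constants, and this leads to a complete classification on compact geodesic spaces (Theorem 3.3). For $q=1$, the criterion is weaker, and we combine it with a connectedness argument. This rules out every kernel at large $\lambda$ on Euclidean domains containing a disc (Theorem 3.6). It also gives the exact range of $\lambda$ for translation-invariant kernels on symmetric convex domains (Theorem 3.7). In the other direction, Brownian kernels on a segment do give metrics, including for $p>1$ when the plans are normalized (Proposition 3.8 and Theorem 3.10).

Among related works, Schmitzer & Wirth (2017) study alternations of 1-Wasserstein transport with pointwise penalties, and note that transport commutes with total variation. De Ponti et al. (2025) show that an infimal convolution of abstract distances can violate the triangle inequality. Gladin et al. (2024) combine the Wasserstein and MMD geometries dynamically, which is a different construction from the static one considered here. Our proofs lead to linear Lipschitz extension operators, studied by Brudnyi & Brudnyi (2007). It is known that Brownian-type kernels interpolate piecewise linearly; see Karvonen et al. (2026).

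Section 2 fixes notation. Section 3 states the results and proves the main reductions, and Section 4 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

Let $(\mathcal X,c)$ be a compact metric space with at least two points. We write $\mathcal R$, $\mathcal R^+$ and $\mathcal R_1^+$ for the finite signed, non-negative and probability measures on $\mathcal X$. Let $V\subset\mathcal R$ be the measures of total mass zero, and $V_S$ those supported in a set $S$. The Jordan decomposition is $\sigma=\sigma^+-\sigma^-$. The Lipschitz constant of $f$ on $S$ is $\mathrm{Lip}_S f$, and $\mathrm{Lip}\,f\equiv\mathrm{Lip}_{\mathcal X}f$. Subsets of $\mathbb R^d$ carry the Euclidean metric, and a *disc* is always two-dimensional.

### 2.1 Maximum Mean Discrepancy

**Assumption 2.1.** The kernel $k$ is continuous and symmetric, and $\langle\sigma,\tau\rangle\equiv\iint k\,d\sigma\,d\tau$ is an inner product on $\mathcal R$.

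This is universality (Sriperumbudur et al., 2011), and we assume it throughout. The associated norm $\|\cdot\|$ is the MMD. Let $\mathcal H_k$ be the reproducing kernel Hilbert space, with norm $\|\cdot\|_k$. The mean embedding $k\sigma\equiv\int k(\cdot,y)\,d\sigma(y)$ satisfies $\int k\sigma\,d\tau=\langle\sigma,\tau\rangle$. Put
$$\rho(x,y)\equiv\|\delta_x-\delta_y\|^2 .$$
For $\sigma\in V$ we have $k\sigma=-\frac12\int\rho(\cdot,y)\,d\sigma(y)+\text{const}$, and so $\|\sigma\|^2=-\frac12\iint\rho\,d\sigma\,d\sigma$.

For a function $v$ on a finite set $S$, let $[v]$ be the unique element of $V_S$ with $k[v]=v+\text{const}$ on $S$. It depends linearly on $v$. If $f\in\mathcal H_k$, then $k[f|_S]$ is the orthogonal projection of $f$ onto $kV_S$.

### 2.2 Optimal Transport

For $\xi\in V$, let $\|\xi\|_W\equiv\sup\{\int f\,d\xi:\mathrm{Lip}\,f\le1\}$. By Kantorovich duality, this is the cost of transporting $s$ to $t$ whenever $s-t=\xi$. Both $\|\cdot\|$ and $\|\cdot\|_W$ are continuous along weakly convergent sequences.

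Let $I(x,y)\equiv\{o:c(x,o)+c(o,y)=c(x,y)\}$. For $x\ne y$ and $o\in I(x,y)$, put
$$\zeta_{x,o,y}\equiv\delta_o-\frac{c(o,y)}{c(x,y)}\delta_x-\frac{c(x,o)}{c(x,y)}\delta_y .$$
A function that attains its Lipschitz constant at $(x,y)$ is determined on $I(x,y)$:
$$|f(x)-f(y)|=c(x,y)\,\mathrm{Lip}\,f\quad\Longrightarrow\quad\int f\,d\zeta_{x,o,y}=0. \tag{1}$$

## 3 Metric Properties of MMD-regularized OT

For $p=1$, $q\ge1$ and $\lambda>0$, the formulation of Manupriya et al. (2022) is
$$U(\mu,\nu)^q\equiv\min_{s,t\in\mathcal R^+,\ s-t\in V}\ \|s-t\|_W^q+\lambda\|s-\mu\|^q+\lambda\|t-\nu\|^q. \tag{2}$$
The minimum is attained by weak compactness: the MMD is bounded away from zero on $\mathcal R_1^+$, so minimizing sequences have bounded mass. Hence $U$ is symmetric and vanishes exactly when $\mu=\nu$, and only the triangle inequality is in question. Directly from (2), $U$ is MMD-continuous, positively homogeneous, and subadditive in the pair $(\mu,\nu)$.

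We compare $U$ with a problem that has no positivity constraint. With $\Lambda\equiv2^{1-q}\lambda$, define
$$N(\sigma)\equiv\inf_{\eta:\ \sigma-\eta\in V}J_\sigma(\eta),\qquad J_\sigma(\eta)^q\equiv\|\sigma-\eta\|_W^q+\Lambda\|\eta\|^q. \tag{3}$$
Then $N$ is a seminorm on $\mathcal R$. We call $\eta$ *optimal for $\sigma$* if it attains the infimum.

**Lemma 3.1.** *Let $(\mathcal M,\mathcal Z)$ be $(\mathcal R_1^+,V)$ or $(\mathcal R^+,\mathcal R)$. The following are equivalent.*

*(a) $U$ is a metric over $\mathcal M$.*

*(b) $U(\mu,\nu)=N(\mu-\nu)$ for all $\mu,\nu\in\mathcal M$.*

*(c) Every $\sigma\in\mathcal Z$ has an optimal $\eta$ with $\theta\eta\le\sigma^+$ and $(1-\theta)\eta\ge-\sigma^-$ for some $\theta\in[0,1]$, where $\theta=\frac12$ if $q>1$.*

*Proof.* Given $s,t$ in (2), let $\eta=(\mu-s)+(t-\nu)$. Then $\mu-\nu-\eta=s-t$ and
$$\lambda\|\mu-s\|^q+\lambda\|t-\nu\|^q\ge\Lambda(\|\mu-s\|+\|t-\nu\|)^q\ge\Lambda\|\eta\|^q .$$
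So $U(\mu,\nu)\ge N(\mu-\nu)$. Since the norm comes from an inner product, equality holds in the display exactly when $s=\mu-\theta\eta$ and $t=\nu+(1-\theta)\eta$, with $\theta$ as in (c). These formulas show that (c) implies (b). Applied to $(\mu,\nu)=(\sigma^+,\sigma^-)$, after rescaling if necessary, they show that (b) implies (c). Clearly (b) implies (a).

Assume (a). Let $\sigma=\mu-\nu$, take any $\eta$ in (3), and put $\omega=\eta^++\eta^-$. The choice $s=\mu+\omega-\eta/2$, $t=\nu+\omega+\eta/2$ gives $U(\mu+\omega,\nu+\omega)\le J_\sigma(\eta)$. Let
$$\mu_j=\mu+\tfrac jn(\nu-\mu)+\tfrac1n\omega,\qquad 0\le j\le n.$$
The pair $(\mu_j,\mu_{j+1})$ is obtained from $\frac1n(\mu+\omega,\nu+\omega)$ by adding the same non-negative measure to both entries. Therefore $U(\mu_j,\mu_{j+1})\le J_\sigma(\eta)/n$. If $\mathcal M=\mathcal R_1^+$, all the $\mu_j$ have equal mass, so the triangle inequality applies to them by homogeneity. In either case $U(\mu+\omega/n,\nu+\omega/n)\le J_\sigma(\eta)$. Letting $n\to\infty$ gives (b). ∎

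**Lemma 3.2.** *If $\eta\neq0$ is optimal for $\sigma$, then $\Lambda\|\eta\|^{q-2}\,\mathrm{Lip}(k\eta)\le\|\sigma-\eta\|_W^{q-1}$. The right side is read as $1$ when $q=1$.*

*Proof.* Replace $\eta$ by $\eta-\epsilon(\delta_x-\delta_y)$. The transport norm grows by at most $\epsilon c(x,y)$. The MMD decreases by $\epsilon(k\eta(x)-k\eta(y))/\|\eta\|+o(\epsilon)$. Let $\epsilon\downarrow0$. ∎

### 3.1 Case: $p=1$, $q>1$

**Theorem 3.3.** *Let $\mathcal X$ be a compact geodesic space of diameter $D$, and let $k$ satisfy Assumption 2.1. Fix $q>1$ and $\lambda>0$. Then $U$ is a metric over $\mathcal R_1^+$ if and only if*
$$\rho=b\,c+\kappa\,c^2$$
*for constants $b>0$ and $\kappa$, and one of the following holds:*

1. *$\mathcal X$ is a segment and $\kappa\ge-b/(2D)$;*
2. *$\mathcal X$ is a circle with its arc-length metric and $\kappa=-b/(2D)$.*

*Every such $\rho$ comes from a kernel satisfying Assumption 2.1. In these cases $U$ is a metric over $\mathcal R_1^+$ for all $q\ge1$ and $\lambda>0$.*

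The basic examples are Brownian motion on the segment, $k(x,y)=1+\min(x,y)$, and the Brownian bridge on the circle. The proof is in Appendix A and starts from the following lemma.

**Lemma 3.4.** *If $q>1$ and $U$ is a metric over $\mathcal R_1^+$, then $\mathrm{Lip}(k\eta)=\mathrm{Lip}_S(k\eta)$ for every finite $S$ and every $\eta\in V_S$.*

*Proof.* Let $\eta\ne0$. Then $r=\mathrm{Lip}_S(k\eta)$ is positive, because $\int k\eta\,d\eta>0$. Choose distinct $x,y\in S$ with $k\eta(x)-k\eta(y)=r\,c(x,y)$. Define $a>0$ by $a^{q-1}=\Lambda\|\eta\|^{q-2}r$, and put $\sigma=\eta+a(\delta_x-\delta_y)/c(x,y)$. For $\tau\in V_S$,
$$\|\sigma-\eta-\tau\|_W\ge a-\frac{\langle\eta,\tau\rangle}r,\qquad\|\eta+\tau\|\ge\|\eta\|+\frac{\langle\eta,\tau\rangle}{\|\eta\|},$$
with equality at $\tau=0$. The tangent inequality for $u\mapsto u^q$ and the choice of $a$ give $J_\sigma(\eta+\tau)\ge J_\sigma(\eta)$. By Lemma 3.1(c) with $\theta=\frac12$, some optimal measure lies in $V_S$. Hence $\eta$ is optimal, and Lemma 3.2 gives $\mathrm{Lip}(k\eta)\le r$. ∎

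**Remark 3.5.** For $q>1$, $U$ is never a metric over all of $\mathcal R^+$, on any $\mathcal X$. Indeed, Lemma 3.1(c) for $\sigma=\delta_x$ would force $\eta=\delta_x$. By Lemma 3.2, every $k(x,\cdot)$ would then be constant, contradicting Assumption 2.1.

### 3.2 Case: $p=q=1$

**Theorem 3.6.** *Let $q=1$, and let $\mathcal X\subset\mathbb R^d$ be compact and contain a disc. For every kernel satisfying Assumption 2.1, there is $\lambda_0$ such that $U$ violates the triangle inequality over $\mathcal R_1^+$ for all $\lambda>\lambda_0$.*

No smoothness or invariance of the kernel is assumed here. With invariance, the threshold is explicit.

**Theorem 3.7.** *Let $q=1$, and let $\mathcal X=-\mathcal X\subset\mathbb R^d$ be compact, convex and of dimension at least two. Let $k$ satisfy Assumption 2.1 and depend only on $x-y$. Then $U$ is a metric over $\mathcal R_1^+$ if and only if*
$$\lambda\le\lambda_*\equiv\inf_{x\ne y}\frac{|x-y|}{\sqrt{\rho(x,y)}},$$
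*and in that range $U(\mu,\nu)=\lambda\|\mu-\nu\|$.*

For the Gaussian kernel $e^{-|x-y|^2/2h^2}$ we get $\lambda_*=h$. For the inverse multi-quadratic kernel $(K^2+|x-y|^2)^{-1/2}$ we get $\lambda_*=K^{3/2}$. For the Laplace kernel, $\lambda_*=0$. The reduction to the MMD for $\lambda\le\lambda_*$ is essentially Corollary 4.3 of Manupriya et al. (2024); our contribution is the converse.

The dimension hypothesis cannot be removed from either theorem.

**Proposition 3.8.** *For $q=1$ and $k(x,y)=1-|x-y|$ on a segment of length one, $U$ is a metric over $\mathcal R^+$ for every $\lambda>0$.*

The two theorems are proved in Appendices B and C, and the proposition in Appendix A. The new difficulty when $q=1$ is that $\theta$ may be $0$ or $1$ in Lemma 3.1. An optimal $\eta$ may then leave the support of $\sigma$, although only with one sign. That sign is reversed when $\sigma$ is negated, which the next lemma exploits.

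Given a finite set $S$, call $\sigma\in V_S$ *confined* if it has an optimal $\eta\in V_S$. A measure is *odd* if the reflection $x\mapsto-x$ maps it to its negative.

**Lemma 3.9.** *Let $q=1$, let $U$ be a metric over $\mathcal R_1^+$, and let $S$ be finite.*

*(i) Every continuous path in $V_S$ from a measure to its negative contains a confined measure.*

*(ii) In the setting of Theorem 3.7, if $S=-S$, then every odd $\sigma\in V_S$ is confined.*

*(iii) If $\sigma$ is confined, $\|\sigma\|=\lambda$ and $\mathrm{Lip}_S(k\sigma)\le1$, then $\mathrm{Lip}(k\sigma)\le1$.*

*Proof.* Let $C$ be the set of $\sigma\in V_S$ that have an optimal $\eta\le2\sigma^+$. Such an $\eta$ has total variation at most $4\sigma^+(\mathcal X)$. So $C$ is closed, by weak compactness and the continuity of $N$ on $V_S$. By Lemma 3.1(c), $V_S=C\cup(-C)$.

Suppose $\sigma\in C\cap(-C)$. It has optimal measures $\eta_1,\eta_2$ with $\eta_1\le0\le\eta_2$ outside $S$. Their average cannot have smaller cost, so $\|\eta_1+\eta_2\|=\|\eta_1\|+\|\eta_2\|$. Thus one of them is zero, or they are positive multiples of each other. In both cases one lies in $V_S$, so $\sigma$ is confined.

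A path as in (i) meets both $C$ and $-C$, and hence meets their intersection. In (ii), $C$ is invariant under the reflection, so an odd $\sigma$ lies in $C$ if and only if it lies in $-C$.

In (iii), every $\eta\in V_S$ satisfies
$$J_\sigma(\eta)\ge\langle\sigma,\sigma-\eta\rangle+\langle\sigma,\eta\rangle=\lambda^2=J_\sigma(\sigma).$$
As $\sigma$ is confined, $\eta=\sigma$ is optimal, and Lemma 3.2 applies. ∎

### 3.3 Case: $p>1$

For $p>1$, Theorem 3.3 of Manupriya et al. (2022) assumes a small $\lambda$ and a positive lower bound on the cost. Read as a bound between distinct points, this makes the compact domain finite. We obtain metrics on a continuum for all weights. Here the plans are normalized:
$$\bar U(\mu,\nu)^q\equiv\min_{s,t\in\mathcal R_1^+}W_p(s,t)^q+\lambda\|s-\mu\|^q+\lambda\|t-\nu\|^q, \tag{4}$$
where $W_p$ is the $p$-Wasserstein distance.

**Theorem 3.10.** *Let $\mathcal X=[0,D]$ and $k(x,y)=1+\min(x,y)$. Then $\bar U$ is a metric over $\mathcal R_1^+$ for all $p,q\in[1,\infty)$ and $\lambda>0$.*

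The reason is that a transport step and an MMD step can be exchanged at no cost. This is proved in Appendix D.

**Lemma 3.11.** *In this setting, let $p>1$ and $\mu,\nu,\omega\in\mathcal R_1^+$. There is $\nu'\in\mathcal R_1^+$ with $\|\mu-\nu'\|\le\|\nu-\omega\|$ and $W_p(\nu',\omega)\le W_p(\mu,\nu)$.*

*Proof of Theorem 3.10.* For $p=1$, Theorem 3.3 applies. The minimizers built from Lemma 3.1(c) are probability measures, so $\bar U=U$.

Let $p>1$. Again only the triangle inequality needs proof. Let $(s_1,t_1)$ and $(s_2,t_2)$ be minimizers for $(\mu,\nu)$ and $(\nu,\omega)$. Put $w_i=W_p(s_i,t_i)$ and
$$\alpha_1=\|\mu-s_1\|,\quad\beta_1=\|t_1-\nu\|,\quad\alpha_2=\|\nu-s_2\|,\quad\beta_2=\|t_2-\omega\|.$$
Since $\|t_1-s_2\|\le\beta_1+\alpha_2$, some mixture $m$ of $t_1$ and $s_2$ has $\|t_1-m\|\le\alpha_2$ and $\|s_2-m\|\le\beta_1$. Apply Lemma 3.11 to $(s_1,t_1,m)$ and to $(t_2,s_2,m)$, and call the resulting measures $s$ and $t$. Then
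$$\|\mu-s\|\le\alpha_1+\alpha_2,\qquad W_p(s,t)\le w_1+w_2,\qquad\|t-\omega\|\le\beta_1+\beta_2 .$$
Minkowski's inequality finishes the proof. ∎

## 4 Conclusion

For a 1-Wasserstein cost, the triangle inequality is a strong restriction on MMD-based regularization. On a Euclidean domain containing a disc, no continuous universal kernel satisfies it for all weights. On a segment, Brownian kernels do. An application that needs the triangle inequality can use the seminorm $N$ in (3), which drops the positivity constraint on the marginals.

Our negative results concern the exact inequality, with plans on the whole domain, and they do not measure the size of the violation. We have not settled the case $p>1$ in higher dimensions, or the exact range of $\lambda$ for general kernels when $q=1$.

## A Proofs of Theorem 3.3 and Proposition 3.8

### A.1 Necessity

Assume that $q>1$ and that $U$ is a metric over $\mathcal R_1^+$.

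**Lemma A.1.** *For $\zeta=\zeta_{x,o,y}$, the function $k\zeta$ is constant on $\{x,y\}\cup(\mathcal X\setminus I(x,y))$. Consequently $I(x,y)\setminus\{x,y\}$ is open.*

*Proof.* Let $S=\{x,y\}$, or $S=\{x,y,z\}$ with $z\notin I(x,y)$. Consider the functions $v$ on $S$ whose largest absolute slope occurs only at the pair $\{x,y\}$. They form an open set. It is non-empty, as it contains $v=c(x,\cdot)/(c(x,\cdot)+c(\cdot,y))$. For these $v$, Lemma 3.4 and (1) give $\langle[v],\zeta\rangle=0$. Hence $\zeta\perp V_S$, which is the first claim.

If $o\ne x,y$, then $k\zeta(o)-k\zeta(x)=\|\zeta\|^2>0$. By continuity, a neighbourhood of $o$ avoids $\{x,y\}\cup(\mathcal X\setminus I(x,y))$. ∎

**Geodesics without their endpoints are open.** Let $o$ be an inner point of a geodesic segment $\Gamma$. Suppose some $z\notin\Gamma$ is closer to $o$ than either endpoint is. Follow a geodesic from $z$ to $o$ until it first meets $\Gamma$. This gives a path $P$ ending at an inner point $o'$ of $\Gamma$.

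Choose $x',y'\in\Gamma$ on either side of $o'$, so close to it that $z\notin I(x',y')$. Since $P$ avoids $x'$ and $y'$, Lemma A.1 shows that $P\cap I(x',y')$ is both open and closed in $P$. It contains $o'$ but not $z$, a contradiction.

**The space.** Let $c(x,y)=D$, and let $\Gamma:[0,D]\to\mathcal X$ be a geodesic from $x$ to $y$. A path can enter $\Gamma$ only through $x$ or $y$. So for $z\notin\Gamma$,
$$c(z,\Gamma(t))=\min\{c(z,x)+t,\ c(z,y)+D-t\}. \tag{5}$$
The maximum over $t$ is $(c(z,x)+c(z,y)+D)/2$, and it is at most $D$. Hence $z\in I(x,y)$, and $\mathcal X$ is a union of geodesics from $x$ to $y$.

With their endpoints removed, these geodesics are connected, open and closed in $\mathcal X\setminus\{x,y\}$. So distinct ones meet only at $x$ and $y$. By (5), any two form a circle of length $2D$. On that circle $x$ is an inner point of a geodesic, and so cannot be approached along a third one. Thus $\mathcal X$ is a segment or a circle.

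**The kernel.** Identify a geodesic of length $D$ with $\Gamma=[0,D]$. For $I=[u,v]\subset\Gamma$, put $e_I=(\delta_v-\delta_u)/|I|$. If $I'\subset I$, then $e_{I'}-e_I$ is a linear combination of measures $\zeta_{u,o,v}$. By Lemma A.1,
$$\langle e_{I'},e_J\rangle=\langle e_I,e_J\rangle\quad\text{if $J=I$, or if $I$ and $J$ have disjoint interiors.}$$
So if a point $m$ separates $I$ from $J$, then $\langle e_I,e_J\rangle=\langle e_{[0,m]},e_{[m,D]}\rangle$. Any two points of $(0,D)$ separate a common pair of intervals, so this value is a constant $\kappa$. Splitting $\Gamma$ into $I$ and the rest gives
$$D\|e_\Gamma\|^2=D\langle e_I,e_\Gamma\rangle=\frac{\rho(u,v)}{|I|}+\kappa(D-|I|).$$
Hence $\rho=bc+\kappa c^2$ on $\Gamma$ for some $b$. For disjoint $I,J$ we have $0<\|e_I-e_J\|^2=b/|I|+b/|J|$, so $b>0$.

On a segment, $k(\delta_a-\delta_0)$ has slope $b+\kappa a>0$ on $[0,a]$ and slope $\kappa a$ on $[a,D]$. Lemma 3.4 gives $-\kappa a\le b+\kappa a$. Letting $a\to D$ gives $\kappa\ge-b/(2D)$.

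On a circle, overlapping half-circles have the same $b$ and $\kappa$, so the formula for $\rho$ holds globally. Take $x,y$ at distance $a<D/2$ on either side of $o$. The integral $\int\rho(z,\cdot)\,d\zeta_{x,o,y}$ equals $-\kappa a^2$ at $z=x$, and equals $(b+2\kappa D)a-\kappa a^2$ at the antipode of $o$. These values agree by Lemma A.1, so $\kappa=-b/(2D)$.

### A.2 Sufficiency

**Lemma A.2.** *Let $G\in L^2[0,\ell]$, $q\ge1$, $b>0$ and $\kappa\ge-b/(2\ell)$. The functional*
$$F\mapsto\|G-F\|_1^q+\Lambda\Big(b\int F^2+\kappa\Big(\int F\Big)^2\Big)^{q/2}$$
*has a minimizer $F=\chi\circ G$, where $\chi$ is the projection of $\mathbb R$ onto a closed interval containing $0$.*

*Proof.* The functional is convex, continuous and coercive on $L^2$, so it has a minimizer $F$. If $F=0$, take the interval $\{0\}$.

Otherwise, put $m=-(\kappa/b)\int F$. The optimality condition is $F-m\in r\,\mathrm{Sign}(G-F)$ almost everywhere for some $r\ge0$, where $\mathrm{Sign}(0)=[-1,1]$. So $F$ is the pointwise projection of $G$ onto $[m-r,m+r]$. If $m>r$, then $0<\int F\le\ell(m+r)$, and so $m\le(m+r)/2$, a contradiction. The case $m<-r$ is symmetric. ∎

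Write $F_\sigma$ for the distribution function of $\sigma$. If $\chi$ is non-decreasing and 1-Lipschitz, comparing increments shows that
$$-\sigma^-\le d(\chi\circ F_\sigma)\le\sigma^+. \tag{6}$$

On the segment, every $\eta\in V$ has $\|\eta\|_W=\|F_\eta\|_1$ and $\|\eta\|^2=b\int F_\eta^2+\kappa(\int F_\eta)^2$. Apply Lemma A.2 to $G=F_\sigma$. Since $\chi(0)=0$, the minimizer is the distribution function of some $\eta\in V$. By (6), Lemma 3.1(c) holds with $\theta=\frac12$.

Parametrize the circle by $[0,2D)$. Then $\rho(x,y)=b|x-y|-b|x-y|^2/(2D)$, so $\|\eta\|^2=b\min_a\|F_\eta-a\|_2^2$. Also $\|\eta\|_W=\min_a\|F_\eta-a\|_1$, because the derivatives of 1-Lipschitz functions on the circle are the mean-zero functions bounded by $1$. Thus
$$N(\sigma)^q\ge\min_{a,F}\ \|F_\sigma-a-F\|_1^q+\Lambda b^{q/2}\|F\|_2^q .$$
Fix an optimal $a$. Lemma A.2 with $\kappa=0$ gives a minimizer $F=\chi(F_\sigma-a)$. Its derivative on the circle is an optimal $\eta\in V$ satisfying the bounds in (6). So Lemma 3.1(c) holds again.

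In both cases $-\frac12\iint\rho$ is positive definite on $V$. Fix a point $x_0$ and put $k(x,y)=1+\frac12(\rho(x,x_0)+\rho(y,x_0)-\rho(x,y))$. This kernel induces $\rho$ and makes $\delta_{x_0}$ a unit vector orthogonal to $V$. So it satisfies Assumption 2.1. ∎

### A.3 Proof of Proposition 3.8

Take $\mathcal X=[0,1]$. A measure $\eta$ of total mass $m$ has $\|\eta\|^2=m^2/2+2\int_0^1(F_\eta-m/2)^2$, so Assumption 2.1 holds.

Let $\sigma\in\mathcal R$ have total mass $m$. By symmetry we may assume $m\ge0$. Apply Lemma A.2 with $\kappa=0$ to $G=F_\sigma-m/2$. The extra constant $m^2/2$ under the root changes only the value of $r$ in its proof. We get an optimal $\eta$ with $F_\eta=\tilde\chi\circ F_\sigma$ on $[0,1)$, where $\tilde\chi(u)=m/2+\chi(u-m/2)$. Since $\tilde\chi(0)\ge0$ and $\tilde\chi(m)\le m$, (6) gives
$$\eta=d(\tilde\chi\circ F_\sigma)+\tilde\chi(0)\delta_0+(m-\tilde\chi(m))\delta_1\ge-\sigma^- .$$
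So Lemma 3.1(c) holds with $\theta=0$. ∎

## B Proof of Theorem 3.6

We need two lemmas, which are also used in Appendix C.

**Lemma B.1.** *If $q=1$ and $\sigma\in V$, there is $f\in\mathcal H_k$ with $\|f\|_k\le\lambda$, $\mathrm{Lip}\,f\le1$ and $\int f\,d\sigma=N(\sigma)$.*

*Proof.* By Hahn–Banach, some linear functional on $V$ is dominated by $N$ and equals $N(\sigma)$ at $\sigma$. Since $N\le\lambda\|\cdot\|$, it is represented by some $f\in\mathcal H_k$ of norm at most $\lambda$. Since $N\le\|\cdot\|_W$, this $f$ is 1-Lipschitz. ∎

The second lemma lets us raise the norm of an interpolant while barely changing the slopes of its data. It is a standard sign-balancing argument.

**Lemma B.2.** *Let $K\subset\mathcal X$ be a planar Borel set of positive area, and let $M>0$. There are a finite set $T\subset K$ with at least two points and a linear map $a\mapsto w_a$ from $\mathbb R^6$ to $\mathbb R^T$ such that:*

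- *$|w_a|\le|a|_\infty$ and $\mathrm{Lip}_Tw_a\le|a|_\infty$;*
- *if $\eta\in V$ and $k\eta-w_a$ is constant on $T$, then $\|\eta\|\ge M|a|_\infty$.*

*Proof.* Let $\alpha$ be the area of $K$, and put $\tau=\sqrt{\alpha/40}/M$. By uniform continuity of $k$, we can split $K$ into finitely many pieces, on each of which $\rho\le\tau^2$.

A maximal $\epsilon$-separated subset of $K$ has at least $\alpha/(\pi\epsilon^2)$ points. For small $\epsilon\le1$, it therefore contains six groups of $n\ge\alpha/(40\epsilon^2)$ pairs, all disjoint, with each pair lying in one piece. Let $T$ be the union of these pairs.

Orient the pairs $(x,y)$ of group $j$ one at a time, so that each $\delta_x-\delta_y$ has non-positive inner product with the sum of the earlier ones. Their sum $\sigma_j$ then has $\|\sigma_j\|\le\tau\sqrt n$. On these pairs, put $w_a(x)=a_j\epsilon/2$ and $w_a(y)=-a_j\epsilon/2$. The first property is immediate. For the second, $\langle\eta,\sigma_j\rangle=a_jn\epsilon$, so $\|\eta\|\ge|a_j|\epsilon\sqrt n/\tau\ge M|a_j|$. ∎

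Suppose now that $U$ is a metric over $\mathcal R_1^+$ for an unbounded set of weights, which we call *good*. We build a path that contradicts Lemma 3.9.

**Step 1: approximating Lipschitz functions.** Let $\mathcal L$ be the space of Lipschitz functions in $\mathcal H_k+\mathbb R$. Fix $\mu,\nu\in\mathcal R_1^+$. As $\lambda\to\infty$, the minimizers in (2) are within $\|\mu-\nu\|_W/\lambda$ of $\mu,\nu$ in MMD, and they have bounded mass. So they converge weakly to $\mu,\nu$, and $U(\mu,\nu)\to\|\mu-\nu\|_W$. Lemmas 3.1 and B.1, applied along good weights, give
$$\sup\Big\{\int f\,d\sigma:f\in\mathcal L,\ \mathrm{Lip}\,f\le1\Big\}=\|\sigma\|_W\qquad(\sigma\in V).$$
The set of functions on the left is convex and invariant under adding constants. By Hahn–Banach, it is uniformly dense among all 1-Lipschitz functions.

**Step 2: two nearly collinear clusters.** Rescaling $c$ and $\lambda$ together, we may assume that $\mathcal X$ contains the disc of radius $12$ about the origin of a plane $\mathbb R^2$. Let $\Delta$ be the unit disc, $m_1=(0,10)$ and $m_2=(0,-10)$. For $i,j\in\{1,2\}$, put
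$$x_i=m_i+(2,0),\quad y_i=m_i-(2,0),\quad o_{ij}=m_i+(-1)^j(1,0),\quad z_{ij}=m_i+(-1)^j(1,\epsilon).$$
Let $\zeta_{ij}=\zeta_{x_i,o_{ij},y_i}$, and let $\zeta'_{ij}$ be the same measure with the atom at $o_{ij}$ moved to $z_{ij}$. The measures $\zeta_{i1},\zeta_{i2}$ are linearly independent. By continuity of $k$, we can fix $\epsilon\in(0,1)$ so that
$$\big(\langle\zeta'_{ij},\zeta_{il}\rangle\big)_{j,l}\ \text{ is invertible for } i=1,2. \tag{7}$$
Put $A_i=\{x_i,y_i,z_{i1},z_{i2}\}$ and $A=A_1\cup A_2$. The sets $A_1,A_2,\Delta$ are at distance at least $8$ from one another. The only horizontal pair in $A_i$ is $\{x_i,y_i\}$.

**Step 3: two fixed functions.** Let $g_\pm$ equal the first coordinate on $A_1$, $\pm$ the first coordinate on $A_2$, and $0$ on $\Delta$. Extend them to 1-Lipschitz functions on $\mathcal X$.

By Step 1, each $g_\pm$ is a uniform limit of 1-Lipschitz elements of $\mathcal L$. Their planar gradients tend weakly to $0$ in $L^2(\Delta)$. By Mazur's lemma, we may pass to convex combinations for which this convergence is strong. Step 1 also shows that $\mathcal L|_A=\mathbb R^A$. So the errors on $A$ can be removed using fixed elements of $\mathcal L$ with coefficients tending to zero. We obtain $h_\pm\in\mathcal L$ such that:

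- $h_\pm=g_\pm$ on $A$, and $|h_\pm|\le1$ on $\Delta$;
- on a subset of $\Delta$ of positive area, both are differentiable with gradient of norm less than $\frac14$.

That subset is covered by the countably many closed sets
$$\big\{z\in\Delta:\ |h_\pm(z)-h_\pm(z')|\le\tfrac14|z-z'|\ \text{ for all } z'\in\Delta\text{ with }|z-z'|<1/n\big\}.$$
One of them has a piece $K$ of positive area and diameter less than $1/n$. Both $h_\pm$ are $\frac14$-Lipschitz on $K$.

Write $h_\pm=f_\pm+\text{const}$ with $f_\pm\in\mathcal H_k$, and fix a good $\lambda>\max\|f_\pm\|_k$. Apply Lemma B.2 to $K$ with $M=8\lambda$. Let $S=A\cup T$, and extend each $w_a$ by zero on $A$. Then $\|[h_\pm|_S]\|<\lambda$.

**Step 4: a path in $\mathbb R^S$.** Call $v\in\mathbb R^S$ *admissible* if $|v|\le3$, $\mathrm{Lip}_{A_i}v\le1$ for $i=1,2$, and $\mathrm{Lip}_Tv\le\frac12$. The admissible functions form a symmetric convex set. If $v$ is admissible and $|a|_\infty\le\frac14$, then $\mathrm{Lip}_S(v+w_a)\le1$. Define
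$$L_iv=\big(\langle[v],\zeta_{i1}\rangle,\ \langle[v],\zeta_{i2}\rangle\big),\qquad\mathcal A_\pm=\{v:\ v(x_1)-v(y_1)=4,\ v(x_2)-v(y_2)=\pm4\}.$$
By (7), each $L_i$ maps $\mathbb R^S$ onto $\mathbb R^2$. The linear spans of $\mathcal A_+$ and $\mathcal A_-$ are distinct hyperplanes. So their images under $L_i$ are non-zero and together span $\mathbb R^2$. Hence the polynomial $\det(L_iv_+,L_iv_-)$ does not vanish identically on $\mathcal A_+\times\mathcal A_-$.

Every point of $\mathcal A_\pm$ near $h_\pm|_S$ is admissible, since all the constraints except those on the pairs $\{x_i,y_i\}$ are strict there. We can therefore choose admissible $v_\pm\in\mathcal A_\pm$ with $\|[v_\pm]\|<\lambda$ and with both determinants non-zero.

Let $v_t$, $t\in[0,1]$, run along straight segments from $v_+$ to $v_-$ and then to $-v_+$. Each $v_t$ is admissible and has $\|[v_t]\|<\lambda$. With $i=1$ on the first segment and $i=2$ on the second,
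$$|v_t(x_i)-v_t(y_i)|=|x_i-y_i|\qquad\text{and}\qquad L_iv_t\ne0. \tag{8}$$

**Step 5: raising the norm to $\lambda$.** The space $\{a\in\mathbb R^6:L_1w_a=L_2w_a=0\}$ has dimension at least two. So it contains a path $a(t)$ with $|a(t)|_\infty=1$ and $a(1)=-a(0)$.

The quadratic $r\mapsto\|[v_t+rw_{a(t)}]\|^2-\lambda^2$ has a positive leading coefficient and a negative constant term. Its positive root $r_t$ is unique and continuous in $t$, and $r_1=r_0$. Moreover $r_tM\le\|[r_tw_{a(t)}]\|\le2\lambda$, so $r_t\le\frac14$.

The path $\sigma_t=[v_t+r_tw_{a(t)}]$ thus joins $\sigma_0$ to $-\sigma_0$, with $\|\sigma_t\|=\lambda$ and $\mathrm{Lip}_S(k\sigma_t)\le1$. By Lemma 3.9(i) and (iii), $\mathrm{Lip}(k\sigma_t)\le1$ for some $t$. For the index $i$ in (8), property (1) gives $\langle\sigma_t,\zeta_{i1}\rangle=\langle\sigma_t,\zeta_{i2}\rangle=0$. As $L_iw_{a(t)}=0$, this says $L_iv_t=0$, contradicting (8). ∎

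## C Proof of Theorem 3.7

If $\lambda\le\lambda_*$, every $f$ with $\|f\|_k\le\lambda$ is 1-Lipschitz. So $\lambda\|\cdot\|\le\|\cdot\|_W$ on $V$, and the objective in (2) is at least $\lambda\|\mu-\nu\|$. The choice $s=t=\mu$ attains this value.

Now let $\lambda>\lambda_*$, and suppose $U$ is a metric over $\mathcal R_1^+$. Choose $u,u'$ with $\lambda\sqrt{\rho(u,u')}>|u-u'|$. Put $x=(u-u')/2\in\mathcal X$ and $\sigma=\delta_x-\delta_{-x}$. Then $\lambda\|\sigma\|>2|x|$.

By Lemma 3.9(ii), some multiple of $\sigma$ is optimal for $\sigma$, so $N(\sigma)=2|x|$. Take the odd part of the function given by Lemma B.1. It is an odd 1-Lipschitz function $f$ with $\|f\|_k\le\lambda$ and $f(x)=|x|$.

There is a point $e\ne\pm x$ such that
$$\|[f|_S]\|<\lambda\quad\text{for every finite } S\not\ni e. \tag{9}$$
Indeed, if the norm equals $\lambda$ for some $S$, then $f=k\eta$ with $\eta\in V_S$ and $\|\eta\|=\lambda$. This $\eta$ is determined by $f$. It is not a multiple of $\sigma$, because $\langle\eta,\sigma\rangle=2|x|<\lambda\|\sigma\|$. So we may take $e$ in its support. If there is no such $S$, any $e$ will do.

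Put $\zeta_z=\delta_z-\delta_{-z}-\sigma/2$, and let $l(z)=z\cdot x/|x|$. The point $x/2$ is in the relative interior of $\mathcal X$. Choose an interior point $z_0\ne\pm e$ near it, off the line $\mathbb Rx$, with $\langle\zeta_{z_0},\zeta_{x/2}\rangle>0$.

On $\{\pm x,\pm z_0\}$, the function $l$ has absolute slope less than $1$ on every pair except $\{x,-x\}$. So there are a small disc $K\subset\mathcal X$ about $z_0$ and a number $\beta\in(0,1)$ such that:

- $K$ avoids $\mathbb Rx$, $\pm e$ and $-K$;
- $\langle\zeta_z,\zeta_{x/2}\rangle>0$ for all $z\in K$;
- for any $T\subset K$, an odd function $v$ on $\pm(\{x\}\cup T)$ is 1-Lipschitz if $v(x)=|x|$, $\mathrm{Lip}_Tv\le1$, and $|v-l(z_0)|\le\beta$ on $T$.

Take $T$ from Lemma B.2 with $M=2\lambda/\beta$, and let $S=\pm(\{x\}\cup T)$. Let $\mathcal A$ be the affine space of odd functions on $S$ with $v(x)=|x|$. Let $\mathcal F\subset\mathcal A$ be the convex set of those that are 1-Lipschitz.

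The set $\mathcal F$ has non-empty interior in $\mathcal A$. To see this, multiply $l$ outside $\{\pm x\}$ by a factor slightly below $1$; every constraint except the one on $\{x,-x\}$ is then strict.

By (9), $\mathcal F$ contains a point with $\|[v]\|<\lambda$, namely $f|_S$. It also contains one with $\|[v]\|>\lambda$: take $v=l(z_0)+w_a$ on $T$, with $|a|_\infty=\beta$. Therefore $\mathcal F$ contains a non-empty open piece of the sphere $\{v\in\mathcal A:\|[v]\|=\lambda\}$. This sphere has positive radius, and $\dim\mathcal A=|T|\ge2$. So the piece affinely spans $\mathcal A$, and linearly spans all odd functions on $S$.

For $v$ in this piece, $[v]$ is odd, and Lemma 3.9(ii) and (iii) give $\mathrm{Lip}(k[v])\le1$. By (1), $k[v]$ is affine on the segment from $-x$ to $x$, so $\langle[v],\zeta_{x/2}\rangle=0$. By linearity, $\zeta_{x/2}$ is orthogonal to every odd measure in $V_S$. This contradicts $\langle\zeta_z,\zeta_{x/2}\rangle>0$ for $z\in T$. ∎

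## D Proof of Lemma 3.11

For this kernel and $\sigma\in V$,
$$\|\sigma\|=\|F_\sigma\|_2=\sup\Big\{\int f\,d\sigma:\ f\text{ absolutely continuous},\ \|f'\|_2\le1\Big\}.$$
Define $Qf(y)=\min_{x\in[0,D]}\{f(x)+|y-x|^p\}$, which is a Lipschitz function on $[0,D]$. On the whole line, the next estimate is the classical decay of convex entropies for scalar conservation laws (Kružkov, 1970). We give a direct proof that handles the endpoints.

**Lemma D.1.** *If $f$ is absolutely continuous, then $\|(Qf)'\|_2\le\|f'\|_2$.*

*Proof.* For an absolutely continuous $g$ on $[0,D]$, let $n_g(t)$ be the number of components of $\{g<t\}$ that do not contain $D$. For almost every $t$, this is the number of upcrossings of level $t$. So the one-dimensional area formula gives $\int(g')^+=\int n_g(t)\,dt$.

Fix $a\ge0$. Let $\phi(z)=|z|^p-az-m$, with $m$ chosen so that $\min\phi=0$. The minimum is attained at some $z_a\ge0$. Put $g(x)=f(x)-ax$ and
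$$\tilde g(y)=Qf(y)-ay-m=\min_x\{g(x)+\phi(y-x)\}.$$
For each component $E$ of $\{g<t\}$, let
$$\hat E=\bigcup_{x\in E}\{y\in\mathbb R:\phi(y-x)<t-g(x)\}.$$
Each set in this union is an interval containing $x+z_a$. So $\hat E$ is an interval containing $E+z_a$.

The set $\{\tilde g<t\}$ is the union of the intervals $\hat E\cap[0,D]$. If $D\in E$, then $\hat E\cap[0,D]$ is empty or contains $D$. Hence $n_{\tilde g}\le n_g$, and so
$$\int\big((Qf)'-a\big)^+\le\int(f'-a)^+ .$$
Integrating over $a\ge0$ gives $\|((Qf)')^+\|_2\le\|(f')^+\|_2$. Reflecting the segment gives the same bound for the negative parts. ∎

Fix $a>0$. Write $W_p^p$ as a minimum over plans and the MMD as a supremum over $f$. The plans with second marginal $\omega$ form a compact convex set, and the objective is affine and continuous in each variable. So the minimum and supremum can be exchanged (Sion, 1958), which gives
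$$\min_{\nu'}\big\{a\|\mu-\nu'\|+W_p^p(\nu',\omega)\big\}=\sup_{\|f'\|_2\le a}\Big\{\int Qf\,d\omega-\int f\,d\mu\Big\}.$$
By Lemma D.1, $\int Qf\,d(\omega-\nu)\le a\|\nu-\omega\|$. Since $Qf(y)-f(x)\le|y-x|^p$, we also have $\int Qf\,d\nu-\int f\,d\mu\le W_p^p(\mu,\nu)$. Thus
$$\min_{\nu'}\big\{a\|\mu-\nu'\|+W_p^p(\nu',\omega)\big\}\le a\|\nu-\omega\|+W_p^p(\mu,\nu)\qquad\text{for all }a>0. \tag{10}$$

Let $\mathcal C$ be the set of pairs $(u,v)$ with $u\ge\|\mu-\nu'\|$ and $v\ge W_p^p(\nu',\omega)$ for some $\nu'\in\mathcal R_1^+$. It is a closed, convex and upward closed subset of $[0,\infty)^2$. Suppose it did not contain the point $(\|\nu-\omega\|,W_p^p(\mu,\nu))$. Then a linear functional with non-negative coefficients would be strictly smaller at that point than its infimum over $\mathcal C$. This remains true after increasing both coefficients slightly, which contradicts (10). So the point lies in $\mathcal C$, which proves the lemma. ∎
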